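# Which distance and which local level? The guaranteed drift of the martingale statistic in fatigue detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fatigue alters the joint angle curves of a runner slowly and in a direction that is not known in advance. Basu and Proksch monitor such changes by counting the strides whose distance from a reference curve exceeds its $(1-\alpha)$-quantile. We ask which distance and which local level $\alpha$ guarantee the steepest rise of this count when the stride noise is Gaussian with unknown covariance. For every norm, the guaranteed drift is determined up to universal constants by the modulus of convexity. Thus Anderson's inequality is uniformly strict exactly in the uniformly convex spaces, and the $L^1$ and supremum distances carry no guarantee for small changes. For the $L^2$ distance we compute the guaranteed drift exactly. The optimal level has a closed form, and no other local test guarantees more. Under gradual change, the worst-case detection delay is asymptotically smallest at the one-sigma level $\alpha=0.3173\ldots$

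## 1. Introduction

A wearable device that monitors a runner must reduce each stride to very little information. In the procedure of Basu and Proksch (2023), a stride becomes a single bit, which records whether its curve lies unusually far from the rested profile. The centred sum of these bits is a martingale until fatigue sets in. An alarm is raised when it crosses a time-uniform bound.

False alarm control leaves two choices open. The first is the distance. Basu and Proksch use $L^2$, mention $L^1$ and $L^\infty$ as alternatives, and pool the two legs by a maximum, a minimum or an average. The second is the level of the local tests. From $\chi^2$ examples they recommend $\alpha\approx0.2$, far above the customary $0.05$.

The effect of both choices depends on the covariance of the strides and on the direction of the change, neither of which is known. This suggests the following question. *Given only the size of the change relative to the noise, how many additional rejections are guaranteed, and which distance and level give the best guarantee?*

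**Contributions:** (i) We determine the guarantee for every norm, up to universal constants (Theorem 1). This is a quantitative form of Anderson's inequality, and it characterises uniform convexity. (ii) For Hilbert norms we find the guarantee exactly, at all levels and for all sizes of change (Theorem 2). (iii) We find the optimal level and show that the resulting test is maximin among all local tests (Theorem 3). (iv) We derive the worst-case delay under gradual change (Corollary 1).

Section 2 sets up the model, and Section 3 contains definitions and related work. The results are stated in Section 4 and applied to the stride monitor in Section 5. The proofs are in the Appendix.

## 2. Basic model assumptions

Let $(E,\|\cdot\|)$ be a real separable Banach space of dimension at least two, for example $L^p[0,1]$ or $C[0,1]$. The strides are
$$Y_i=\mu+m_i+X_i,\qquad i=1,2,\ldots$$
Here $\mu$ is the rested profile, and the deterministic changes $m_i$ vanish for $i\le T_0$. The $X_i$ are independent copies of a centred Gaussian element $X$ of $E$, with $\sigma^2=\mathbb E\|X\|^2>0$. Nothing else is assumed about the covariance.

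The distribution function of $\|X\|$ is continuous and strictly increasing on $[0,\infty)$ (see Bogachev, 1998). Hence each $\alpha\in(0,1)$ determines a unique $r$ with $\mathbb P(\|X\|>r)=\alpha$. We treat $\mu$ and $r$ as known.

## 3. Mathematical preliminaries

Throughout, $Z$ is standard normal with density $\varphi$, and $\Psi(x)=\mathbb P(|Z|\le x)$. The number $z=z_\alpha$ is defined by $\mathbb P(|Z|>z)=\alpha$.

**Definition 1** (Local test and test statistic). Put
$$\Phi_i=\mathbf 1\{\|Y_i-\mu\|>r\},\qquad M_t=\sum_{i=1}^t\Phi_i-t\alpha .$$

**Definition 2** (Guaranteed drift). For $\theta>0$, put
$$\Delta_E(\alpha,\theta)=\inf\big\{\mathbb P(\|X+m\|>r)-\alpha\big\}.$$
The infimum runs over all noise laws, each with its own $r$ and $\sigma$, and over all $m\in E$ with $\|m\|\ge\theta\sigma$.

**Definition 3** (Modulus of convexity). For $0\le t\le2$, put
$$\delta_E(t)=\inf\big\{1-\tfrac12\|x+y\|:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge t\big\}.$$
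The space is *uniformly convex* if $\delta_E(t)>0$ for all $t>0$.

**Remark 1.** A stride with $\|m_i\|\ge\theta\sigma$ raises $\mathbb EM_t$ by at least $\Delta_E(\alpha,\theta)$. For a random change independent of the noise, this bound can be averaged over the size of the change. Increases of the covariance are covered in this way.

We use three published results.

- **S-inequality** (Latała and Oleszkiewicz, 1999). If $\mathbb P(\|X\|\le r)\ge\Psi(x)$ and $s\ge1$, then $\mathbb P(\|X\|\le sr)\ge\Psi(sx)$.
- **Nordlander's inequality** (1960). We have $\delta_E(t)\le1-\sqrt{1-t^2/4}\le t^2/4$.
- **Prékopa's theorem** (1973). Marginals of log-concave functions are log-concave.

### 3.1. Related literature

**3.1.1. Choice of the local level.** Basu and Proksch maximise the rejection probability after the change minus $\alpha$, which is the index of Youden (1950), for four pairs of $\chi^2$ laws. Definition 2 is the worst case of the same criterion over all Gaussian curve models.

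**3.1.2. Shifted Gaussian balls.** Anderson (1955) gives $\Delta_E\ge0$. Lewandowski, Ryznar and Żak (1995) study strictness for a fixed measure. The explicit versions of Dashti et al. (2013) and Lambley (2023) do not improve on Anderson's inequality when $\|m\|\le r$, which is the relevant range for gradual change.

Pinelis (2022) gives bounds in terms of a support function that are exact for slabs. For a ball and $\|m\|<r$, his improvement tends to zero if $m$ is an eigenvector whose eigenvalue tends to zero. It therefore gives no covariance-free guarantee. Götze et al. (2019) bound the effect of a shift in Hilbert space from above. Kur and Bizeul (2026) use an averaged strengthening of Anderson's inequality for 2-uniformly convex norms. Theorem 1 concerns a single prescribed radius and allows any modulus.

**3.1.3. Extremal Gaussian laws.** The S-inequality identifies the extremal law for dilations of a ball. Székely and Bakirov (2003) find extremal probabilities for central quadratic forms with a given mean. Theorem 2 treats shifts, with the threshold tied to the level.

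**3.1.4. Methods.** Averaging optimal Brownian drifts is the proof of the Prékopa–Leindler inequality given by Borell (2000) and Lehec (2013). Eldan and Mikulincer (2020) use such drifts for stability estimates. The use of midpoints in uniformly convex spaces goes back to Gromov and Milman (1987). The new step in Theorem 1 is an adapted perturbation that converts the room left by the midpoint into a saving of energy. The exponential comparisons in Lemma 3 are standard in reliability theory (Barlow and Proschan, 1975).

## 4. Theoretical results

The first theorem settles the choice of distance up to constants.

**Theorem 1.** There is a universal constant $c>0$ such that, for every $E$, every $\alpha\in(0,1/2]$ and every $\theta\in(0,1/2]$,
$$c\,\alpha z^2\,\delta_E\Big(\frac{\theta}{3z}\Big)\ \le\ \Delta_E(\alpha,\theta)\ \le\ 5\,\alpha z^2\,\delta_E\Big(\frac{2\theta}{z}\Big).$$
In particular, $\Delta_E(\alpha,\theta)>0$ for all $\theta>0$ if and only if $E$ is uniformly convex.

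For Hilbert norms there is an exact formula.

**Theorem 2.** Let $E=H$ be a Hilbert space. For all $\alpha\in(0,1)$ and $\theta>0$,
$$\Delta_H(\alpha,\theta)=\min_{0\le u\le\theta}\mathbb P\big((Z+u)^2+\theta^2-u^2>z^2\big)-\alpha. \tag{1}$$
The minimum is attained at

- $u=\theta$, if $z\tanh(\theta z)\le\theta$;
- $u=0$, if $z^2\ge1+\theta^2$;
- $u=\sqrt{y\tanh y}$ otherwise, where $y>0$ solves $2y/\sinh 2y=z^2-\theta^2$.

For orthonormal $e_1,e_2$, the pair $X=Ze_1$, $m=ue_1+\sqrt{\theta^2-u^2}\,e_2$ is least favourable.

### 4.1. Properties of the bounds

The probability $\mathbb P((Z+u)^2+b>z^2)$ is smooth in $(u^2,b)$ near the origin. Its partial derivatives there are $z\varphi(z)$ and $\varphi(z)/z$. Hence (1) gives
$$\Delta_H(\alpha,\theta)=\kappa(\alpha)\theta^2+O(\theta^4),\qquad \kappa(\alpha)=\varphi(z)\min\{z,1/z\}. \tag{2}$$
A small level is thus weakest against changes orthogonal to the noise, and a large level against changes parallel to it. The two cases balance at
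$$\alpha_0=\mathbb P(|Z|>1)=0.3173\ldots$$

**Theorem 3.** For $\theta>0$, let
$$z_*=\frac{\operatorname{arcosh}(e^{\theta^2/2})}{\theta},\qquad \alpha_*(\theta)=\mathbb P(|Z|>z_*),\qquad \Delta_*(\theta)=\mathbb P(|Z+\theta|>z_*)-\alpha_*(\theta).$$

(a) The unique maximiser of $\alpha\mapsto\Delta_H(\alpha,\theta)$ is $\alpha_*(\theta)$, and the maximum is $\Delta_*(\theta)$.

(b) In every $E$ there is a noise law under which every test $\Phi:E\to[0,1]$ satisfies
$$\inf_{\|m\|\ge\theta\sigma}\mathbb E\Phi(X+m)-\mathbb E\Phi(X)\le\Delta_*(\theta).$$

(c) The level $\alpha_*(\theta)$ is strictly decreasing in $\theta$ and tends to $\alpha_0$ as $\theta\to0$.

By (a) and (b), even knowledge of the covariance would not improve the guarantee of the $L^2$ test at level $\alpha_*(\theta)$.

### 4.2. Monitoring procedures

Fix $\alpha\le1/2$ and a bound $\Gamma_t\sim\ell(\alpha)\sqrt{t\log\log t}$ with $\ell(\alpha)>0$. Let
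$$\widehat T=\inf\{t>T_0:M_t>\Gamma_t\}.$$
For fixed $\gamma>0$, call a change *gradual* if
$$\|m_i\|\ge\sigma\Big(\frac{i-T_0}{T_0}\Big)^{\gamma},\qquad T_0<i\le2T_0 .$$
Let $d(T_0)$ be the supremum of the median of $\widehat T-T_0$ over all noise laws and all gradual changes. Write $\eta=\sqrt{(\log\log T_0)/T_0}$.

**Corollary 1.** As $T_0\to\infty$, the following hold.

(a) In a Hilbert space,
$$d(T_0)\sim T_0\left(\frac{(2\gamma+1)\,\ell(\alpha)}{\kappa(\alpha)}\,\eta\right)^{1/(2\gamma+1)}.$$
If $\ell(\alpha)$ is nondecreasing and $\ell(\alpha)/\alpha$ is nonincreasing on $(0,1/2]$, then $\alpha_0$ is the unique minimiser of the right-hand side.

(b) In $L^p[0,1]$ with $1<p<\infty$, we have $d(T_0)\asymp T_0\,\eta^{1/(1+\gamma\max\{p,2\})}$.

(c) In $L^1[0,1]$ and $C[0,1]$, we have $\liminf d(T_0)/T_0>0$.

The conditions on $\ell$ hold for constant $\ell$ and for $\ell\propto\sqrt{\alpha(1-\alpha)}$. They also hold for the iterated logarithm bound in the general algorithms of Basu and Proksch.

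## 5. Case study: design of the stride monitor

We now apply the results to the options considered by Basu and Proksch. The statements are worst-case statements and involve no new data.

### 5.1. The $L^1$ and supremum distances can miss a change entirely

For $1<p<\infty$, the modulus of $L^p$ has order $t^{\max\{p,2\}}$ (Hanner, 1956). By Theorem 1, the guaranteed drift has order $\theta^2$ for $p\le2$ and order $\theta^p$ for $p>2$.

In $C[0,1]$, take $X=Ze$ and $m=\theta f$, where $e,f$ have unit norm and disjoint supports. In $L^1[0,1]$, take instead $e=1$ and $f=\mathbf 1_{[0,1/2]}-\mathbf 1_{(1/2,1]}$. In both cases
$$\|X+m\|=\max\{|Z|,\theta\}. \tag{3}$$
For $\theta\le z$, the change does not alter a single local test.

### 5.2. Of the three pooling rules, only the average carries a guarantee

The average of the squared $L^2$ distances of the two legs is a squared Hilbert norm, so Theorems 2 and 3 apply to it. The maximum gives (3) when the noise is in one leg and the change is in the other.

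The minimum can make the drift negative. Let both legs have noise $Ze$, and let them change by $se$ and $-se$, where $0<s<z$. The rejection probability is then $\mathbb P(|Z|>z+s)<\alpha$.

### 5.3. Levels between 0.2 and 0.32 are optimal for small and moderate changes

The formulas of Theorem 3 give the following rounded values.

| $\theta$ | $\to0$ | $0.5$ | $1$ | $1.5$ | $2$ |
|---|---|---|---|---|---|
| $\alpha_*(\theta)$ | $0.317$ | $0.307$ | $0.278$ | $0.233$ | $0.179$ |
| $\Delta_*(\theta)$ | $\sim0.242\,\theta^2$ | $0.058$ | $0.207$ | $0.391$ | $0.566$ |

Basu and Proksch use $\alpha=0.22$ for their data, and their hardest simulation favours $0.25$ and $0.3$. These choices lie in the optimal range. For $\ell\propto\sqrt{\alpha(1-\alpha)}$, the ratio $\ell/\kappa$ in Corollary 1 is about $1.4$ times its minimum at $\alpha=0.22$. At $\alpha=0.05$ it is about $3.8$ times its minimum.

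### 5.4. Conclusion

Under Gaussian noise of unknown covariance, the $L^2$ distance with the level of Theorem 3 gives the best possible guarantee. For gradual fatigue, the local test should reject about $32\%$ of rested strides.

If $r$ is estimated from an independent sample, the bounds on the rejection probability hold conditionally, with $\alpha$ replaced by the realised level. We have not treated the estimation of $\mu$ or dependence between strides.

# Appendix

## 6. Proofs of the theoretical results

### 6.1. Proof of Theorem 1

#### 6.1.1. Outline of the proof

1. **Probabilities as energies (Lemma 1).** The negative logarithm of a Gaussian probability is the least cost of steering a Brownian motion into the set.
2. **Midpoints (Lemma 2).** We steer into the balls centred at $m$ and $-m$ and average the two drifts. If they differ substantially, averaging saves energy. Otherwise the endpoint lies well inside the centred ball.
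3. **Using the room (Lemma 2).** While the two drifts remain close, we mix in a cheaper drift that aims at a larger ball.

#### 6.1.2. Statement and proof of Lemmas 1 and 2

Let $B$ be a standard Brownian motion in $\mathbb R^n$. For a progressively measurable $u$, put $\mathcal E(u)=\int_0^1|u_s|^2ds$. We say that $u$ *steers into* $K$ if $B_1+\int_0^1u_s\,ds\in K$ almost surely.

**Lemma 1.** Let $K\subset\mathbb R^n$ be closed and convex, with $\mathbb P(B_1\in K)=e^{-h}>0$.

(a) Every $u$ that steers into $K$ has $\mathbb E\,\mathcal E(u)\ge2h$.

(b) Some $u$ steers into $K$ with $\mathbb E\,\mathcal E(u)=2h$ and $\mathbb E\,\mathcal E(u)^k\le8^kk!\,(e^{h/2}-1)$ for all integers $k\ge1$.

*Proof.* The relative entropy of the law of $B_1+\int u$ with respect to that of $B_1$ is at most $\frac12\mathbb E\,\mathcal E(u)$ (Lehec, 2013, Proposition 1). A law carried by $K$ has relative entropy at least $h$. This proves (a).

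For (b), take the Föllmer drift of Wiener measure conditioned to end in $K$. It is given by the field $\nabla\log P_{1-s}\mathbf 1_K$, where $P_s$ is the heat semigroup. This field is smooth on $[0,1)\times\mathbb R^n$, so pathwise uniqueness holds. By Theorem 4 of Lehec (2013), the drift can therefore be realised on the given $B$. It steers into $K$, and its mean energy is twice the relative entropy, that is, $2h$.

Itô's formula, as in the proof of Theorem 2 there, gives $\int_0^1u\cdot dB+\frac12\mathcal E(u)=h$. Consequently
$$1\ge\mathbb E\exp\Big(-\frac12\int_0^1u\cdot dB-\frac18\mathcal E(u)\Big)=e^{-h/2}\,\mathbb Ee^{\mathcal E(u)/8}.$$
The moment bounds follow from $x^k/k!\le e^x-1$. ∎

**Lemma 2.** There is a universal $c>0$ with the following property. If $\mathbb P(\|X\|>r)=\alpha\le1/2$, $0<t\le2$ and $\|m\|>tr$, then
$$\mathbb P(\|X+m\|>r)-\alpha\ \ge\ c\,\alpha\min\{1,z^2\delta_E(t)\}.$$

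*Proof.* **Step 1: reduction to finite rank.** Write $X$ as an almost surely convergent series $\sum_j\xi_jx_j$, with independent standard normal $\xi_j$ (Bogachev, 1998, Theorem 3.5.1). Let $X^{(n)}$ be the partial sums, and choose $r'>r$ with $\|m\|>tr'$. Then
$$\mathbb P(\|X^{(n)}\|>r')\to\mathbb P(\|X\|>r')<\tfrac12,$$
$$\limsup_n\mathbb P(\|X^{(n)}+m\|>r')\le\mathbb P(\|X+m\|>r).$$
Letting $n\to\infty$ and then $r'\downarrow r$ shows that it suffices to treat $X=AB_1$, with $A:\mathbb R^n\to E$ linear. By scaling, assume $r=1$. We may also assume $\delta:=\delta_E(t)>0$.

For a functional $x^*$ of norm one, $\mathbb P(|x^*(X)|>1)\le\alpha$. So $x^*(X)$ has standard deviation at most $1/z$, and therefore $\|A\|\le1/z$. Put $\rho=tz/2$. Then
$$|y|\le\rho\ \Longrightarrow\ \|Ay\|\le t/2,\qquad\text{and}\qquad z^2\delta\le\rho^2, \tag{4}$$
where the second statement is Nordlander's inequality.

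**Step 2: three drifts.** Define $h,h_1,h_2$ by
$$e^{-h}=1-\alpha,\qquad e^{-h_1}=\mathbb P(\|X\pm m\|\le1),\qquad e^{-h_2}=\mathbb P(\|X\|\le1+z^{-2}).$$
If $h_1>2h$, then $e^{-h}-e^{-h_1}\ge\alpha(1-\alpha)\ge\alpha/2$ and we are done. So assume $h_1\le2h$.

Since $\varphi(x+1/z)\le\varphi(x)/e$ for $x\ge z$, the S-inequality gives $e^{-h_2}\ge\Psi(z+1/z)\ge1-\alpha/e$. Hence
$$h-h_2\ge\alpha/2. \tag{5}$$

Let $u^\pm$ and $u^0$ be the drifts of Lemma 1(b) for the sets $\{y:\|Ay\pm m\|\le1\}$ and $\{y:\|Ay\|\le1+z^{-2}\}$. Put
$$u=\tfrac12(u^++u^-),\qquad w=\tfrac12(u^+-u^-),\qquad W=\mathcal E(w),\qquad N=\mathcal E(u)+W+\mathcal E(u^0).$$
The parallelogram law gives $\mathcal E(u)+W=\frac12(\mathcal E(u^+)+\mathcal E(u^-))$. Since $h_1,h_2\le2h$ and $e^h-1\le2\alpha$, Lemma 1 yields
$$\mathbb E[\mathcal E(u)+W]=2h_1,\qquad\mathbb E\,\mathcal E(u^0)=2h_2,\qquad\mathbb E(2N+N^{3/2})^2\le C\alpha, \tag{6}$$
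with a universal $C\ge1$.

**Step 3: the perturbation.** Set
$$\varepsilon=\frac{\min\{1,z^2\delta\}}{4C},\qquad\chi_s=\Big(1-\frac1\rho\int_0^s|w|\Big)_+,\qquad D_s=\int_0^s(u^0-u).$$
By (4), $\varepsilon\le\rho$ and $\varepsilon/\rho^2\le1/(4C)$. Define
$$\tilde u=(1-\varepsilon\chi)u+\varepsilon\chi u^0,\qquad\hat u=\tilde u+\varepsilon\dot\chi D=u+\varepsilon\frac{d}{ds}(\chi D).$$
We claim that $\hat u$ steers into $\{y:\|Ay\|\le1\}$.

Write $U=B_1+\int_0^1u$ and $U^0=B_1+\int_0^1u^0$. The endpoint under $\hat u$ is
$$\hat U=(1-\varepsilon\chi_1)U+\varepsilon\chi_1U^0.$$
Both points $AU\pm(A\int_0^1w+m)$ lie in the unit ball. Hence $\|AU\|\le1$, which settles the case $\chi_1=0$.

If $\chi_1>0$, then $|\int_0^1w|<\rho$. By (4), the two points are then at distance at least $t$, so $\|AU\|\le1-\delta$. Since $\varepsilon\le1/2$ and $\varepsilon\le z^2\delta/2$,
$$\|A\hat U\|\le1-(1-\varepsilon)\delta+\varepsilon z^{-2}\le1.$$
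This proves the claim.

**Step 4: the energy.** The Cauchy–Schwarz inequality and $|\dot\chi|\le|w|/\rho$ give
$$1-\chi_s\le\sqrt W/\rho,\qquad|D_s|^2\le2N,\qquad\mathcal E(\dot\chi D)\le2NW/\rho^2.$$
By convexity of the square, $\mathcal E(\tilde u)\le N$, and also
$$\mathcal E(\tilde u)\le(1-\varepsilon)\mathcal E(u)+\varepsilon\mathcal E(u^0)+\varepsilon N\sqrt W/\rho.$$
Expand $\mathcal E(\tilde u+\varepsilon\dot\chi D)$ and use $\varepsilon\le\rho$ and $W\le N$. This gives
$$\begin{aligned}
\mathcal E(\hat u)-(1-\varepsilon)\mathcal E(u)-\varepsilon\mathcal E(u^0)
&\le(1+2\sqrt2)\frac{\varepsilon}{\rho}N\sqrt W+\frac{2\varepsilon^2}{\rho^2}NW\\
&\le\frac{2\varepsilon}{\rho}\sqrt W\,(2N+N^{3/2})\\
&\le\frac W2+\frac{2\varepsilon^2}{\rho^2}(2N+N^{3/2})^2.
\end{aligned}$$
Now $W/2\le(1-\varepsilon)W$. Taking expectations and applying Lemma 1(a) and (6), we obtain
$$h\le(1-\varepsilon)h_1+\varepsilon h_2+\frac{C\alpha\varepsilon^2}{\rho^2}\le(1-\varepsilon)h_1+\varepsilon h_2+\frac{\varepsilon\alpha}4.$$
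By (5), $(1-\varepsilon)(h_1-h)\ge\varepsilon\alpha/4$. Finally,
$$e^{-h}-e^{-h_1}\ge e^{-2h}(h_1-h)\ge\varepsilon\alpha/16.$$
The lemma follows with $c=1/(64C)$. ∎

#### 6.1.3. Proof of the theorem

*Lower bound.* We have $z\ge z_{1/2}>2/3$. Markov's inequality gives $\mathbb P(\|X\|\le\sqrt2\sigma)\ge\Psi(z_{1/2})$. By the S-inequality,
$$r\le\sqrt2\,\sigma z/z_{1/2}<3z\sigma.$$
Lemma 2 therefore applies with $t=\theta/(3z)$. The minimum in that lemma equals $z^2\delta_E(t)$, because $z^2\delta_E(t)\le\theta^2/36$.

*Upper bound.* Put $\delta=\delta_E(2\theta/z)$. Then $z^2\delta\le\theta^2\le1/4$, and in particular $\delta<1$. For $\delta'\in(\delta,1)$, choose $x,y$ in the unit ball with
$$\|x-y\|\ge2\theta/z,\qquad\|x+y\|\ge2(1-\delta').$$
Take $X=Z(x+y)/\|x+y\|$ and $m=z(x-y)/2$. Then $\sigma=1$, $r=z$ and $\|m\|\ge\theta$.

If $|Z|\le z(1-\delta')$, then $X+m$ lies on the segment from $-zy$ to $zx$, so its norm is at most $z$. Letting $\delta'\downarrow\delta$ gives
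$$\Delta_E(\alpha,\theta)\le\Psi(z)-\Psi(z-z\delta)\le2z\delta\,\varphi(z)\,e^{z^2\delta}.$$
Mills' inequality gives $2\varphi(z)\le\alpha(z+1/z)\le\frac{13}4\alpha z$. Since $\frac{13}{4}e^{1/4}<5$, the proof is complete. ∎

### 6.2. Proof of Theorem 2

#### 6.2.1. Outline of the proof

1. **Direction of the change (Lemma 3).** A least favourable change lies in the span of the leading eigenvector and a noise-free direction.
2. **Shape of the noise (Lemma 4).** At fixed $\alpha$ and $\theta$, increasing the leading eigenvalue can only lower the worst-case power.
3. **Limit.** Sending that eigenvalue to infinity gives rank-one noise.

#### 6.2.2. Statement and proof of Lemmas 3 and 4

Let $n\ge2$, $\lambda_1>\lambda_2\ge\dots\ge\lambda_n>0$ and $\tau=\sum_j\lambda_j$. For $a_1,\dots,a_n\ge0$ and independent standard normal $\xi_j$, put
$$Q=\sum_j\big(\sqrt{\lambda_j}\,\xi_j+\sqrt{a_j}\big)^2,\qquad \mathbb Ee^{-sQ}=\prod_j\frac{\exp\{-a_js/(1+2\lambda_js)\}}{\sqrt{1+2\lambda_js}}. \tag{7}$$
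Let $G$ and $g$ be the distribution function and density of $Q$. They are smooth in $x>0$ and in the parameters.

Let $g_j$ be the convolution of $g$ with the exponential density of mean $2\lambda_j$. Let $g_{11}$ be the convolution of $g_1$ with the exponential density of mean $2\lambda_1$. Comparing Laplace transforms gives
$$\partial_{a_j}G=-g_j,\qquad\partial_{\lambda_1}G=-g_1+2a_1g_{11}'. \tag{8}$$

In the two lemmas we normalise $\lambda_1=1/2$. For $j\ge2$, put $c_j=1/(2\lambda_j)-1>0$. Define $V(x)=\mathbb E[e^Q\mathbf 1\{Q\le x\}]$, which vanishes for $x\le0$. For $x>0$, set
$$v(y)=\frac{V(x-y)}{V(x)},\qquad R=\frac{V(x)}{V'(x)},\qquad\bar R=\int_0^\infty v(y)\,dy,$$
$$J_j=1-c_j\int_0^\infty e^{-c_jy}v(y)\,dy=\frac1{V(x)}\int_0^xe^{-c_jy}V'(x-y)\,dy .$$
Since $g=e^{-x}V'$, writing out the convolutions gives
$$g_1=e^{-x}V=Rg,\qquad g_{11}'=g_1-g_{11}=(1-\bar R)g_1,\qquad g_j=(1+c_j)J_jg_1. \tag{9}$$

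**Lemma 3.** The function $V$ is log-concave, so $R$ is nondecreasing in $x$. Moreover, for $x>0$ and $j\ge2$,
$$\bar R\le R,\qquad\frac1{1+c_jR}<J_j\le\frac1{1+c_j\bar R},\qquad g_j>\min\{g,g_1\}.$$

*Proof.* Up to a constant factor,
$$V(x)=\int_{\mathbb R^n}\mathbf 1\{|y|^2\le x\}\exp\Big(|y|^2-\sum_j\frac{(y_j-\sqrt{a_j})^2}{2\lambda_j}\Big)dy .$$
The exponent is concave because $2\lambda_j\le1$, and the set $\{(x,y):|y|^2\le x\}$ is convex. Prékopa's theorem shows that $V$ is log-concave.

It follows that $v(y)\le e^{-y/R}$, strictly for $y>x$. This gives $\bar R\le R$ and the lower bound on $J_j$.

The function $v(y)-e^{-y/\bar R}$ has integral zero. It is first nonnegative and then nonpositive, because $\log v(y)+y/\bar R$ is concave and vanishes at zero. Its integral against the decreasing function $e^{-c_jy}$ is therefore nonnegative. This gives the upper bound on $J_j$.

Finally, by (9),
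$$\frac{g_j}{g_1}>\frac{1+c_j}{1+c_jR}\ge\min\{1,1/R\}.\qquad∎$$

**Lemma 4.** Let $a_1=a$ and $a_2=\dots=a_n=0$. A superscript $0$ refers to the case $a=0$.

(a) We have $R\le R^0$.

(b) If $R^0(x)\ge1$ and $b\ge0$, then $R^0(x+b)-R^0(x)\ge b/\tau$.

(c) At every $x$ with $R\le1$, we have $R^0/R-1+2a(1-\bar R)\ge a/\tau$.

*Proof.* All sums and products over $j$ in this proof start at $j=2$. Put $J=\sum J_j$ and $S=\sum(1+c_j)^{-1}$, so that $2\tau=1+S$.

By (7), the Laplace transform of $V'$ is
$$e^{-a}e^{a/s}s^{-1/2}\prod\big(2\lambda_j(s+c_j)\big)^{-1/2}.$$
Differentiating in $s$ and inverting gives $xV'=\frac12V+a\int_0^xV+\frac12VJ$. That is,
$$2x=R\,(1+2a\bar R+J). \tag{10}$$

(a) Expanding $e^{a/s}$ gives
$$\frac{V(x)}{V^0(x)}=e^{-a}\Big(1+\sum_{k\ge1}\frac{a^k}{k!}\int_0^\infty\frac{y^{k-1}}{(k-1)!}\,\frac{V^0(x-y)}{V^0(x)}\,dy\Big).$$
This is nondecreasing in $x$, because $V^0$ is log-concave. Hence $R\le R^0$ and $v\le v^0$. The latter also gives $J\ge J^0$.

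(b) Take $a=0$ and drop the superscript. By Lemma 3, $d_j:=J_j-(1+c_jR)^{-1}>0$. Differentiating the definition of $J_j$ in $x$ gives
$$RJ_j'=1-(1+c_jR)J_j=-(1+c_jR)d_j.$$
Now differentiate (10). Wherever $R\ge1$,
$$R'=\frac{2+\sum(1+c_jR)d_j}{1+\sum(1+c_jR)^{-1}+\sum d_j}\ge\frac{2+\sum(1+c_j)d_j}{2\tau+\sum d_j}\ge\frac1\tau .$$
The last step uses $1+c_j=1/(2\lambda_j)\ge1/\tau$. Since $R$ is nondecreasing, we may integrate over $[x,x+b]$.

(c) By (10) and $J^0\le J$,
$$\frac{R^0}{R}=\frac{1+2a\bar R+J}{1+J^0}\ge1+\frac{2a\bar R}{1+J}.$$
Since $\bar R\le R\le1$, Lemma 3 gives $\bar RJ\le\sum\bar R/(1+c_j\bar R)\le S$. Therefore
$$\frac{R^0}R-1+2a(1-\bar R)\ge2a\Big(1-\frac{\bar RJ}{1+J}\Big)\ge\frac{2a}{1+\bar RJ}\ge\frac{2a}{1+S}=\frac a\tau.\qquad∎$$

#### 6.2.3. Proof of the theorem

**The direction.** Fix $\alpha$, $\theta$ and $\lambda_2,\dots,\lambda_n$. For $\lambda_1>\lambda_2$, let $q$ be the $(1-\alpha)$-quantile of $\sum\lambda_j\xi_j^2$. Put
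$$\Pi(\lambda_1)=\max\Big\{G(q-b):\ a_1,\dots,a_n,b\ge0,\ \ b+\sum_ja_j=\theta^2\tau\Big\}.$$
If $X$ has these nonzero eigenvalues and $\|m\|=\theta\sigma$, then $\mathbb P(\|X+m\|\le r)\le\Pi(\lambda_1)$. Here $b$ is the squared norm of the component of $m$ in the kernel of the covariance.

The function $\Pi$ is continuous and positive. Take a maximiser, and put $x=q-b>0$. By (8), the partial derivatives of the objective are $-g_j(x)$ in $a_j$ and $-g(x)$ in $b$. A coordinate can therefore be positive only if its density is the smallest of $g(x),g_1(x),\dots,g_n(x)$.

Rescale all quantities so that the current value of $\lambda_1$ is $1/2$. This does not affect the signs of derivatives. Lemma 3 forces $a_j=0$ for $j\ge2$. With $a=a_1$, we also have
$$a>0\ \Rightarrow\ R(x)\le1,\qquad b>0\ \Rightarrow\ R(x)\ge1. \tag{11}$$

**Monotonicity.** Increase $\lambda_1$ while keeping $a/\tau$ and $b/\tau$ fixed. By (8) with zero noncentrality, $dq/d\lambda_1=R^0(q)$. By (8) and (9), the derivative of $G(q-b)$ is
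$$g(x)\Big[R^0(q)-R^0(x)-\frac b\tau\Big]+g_1(x)\Big[\frac{R^0(x)}{R(x)}-1+2a\big(1-\bar R(x)\big)-\frac a\tau\Big].$$
The first bracket vanishes if $b=0$. Otherwise it is nonnegative by (11) and Lemma 4(a),(b). The second bracket vanishes if $a=0$. Otherwise it is nonnegative by (11) and Lemma 4(c).

Thus the lower right Dini derivative of $\Pi$ is nonnegative everywhere, and $\Pi$ is nondecreasing.

**The limit.** Let $\lambda_1\to\infty$ along a sequence on which the maximisers satisfy $a/\tau\to u^2\in[0,\theta^2]$. Then $q/\tau\to z^2$, and $(Q+b)/\tau$ converges in law to $(Z+u)^2+\theta^2-u^2$. This limit has no atoms. Hence, for every $\lambda_1$,
$$\Pi(\lambda_1)\le\max_{0\le u\le\theta}F(u),\qquad F(u)=\mathbb P\big((Z+u)^2+\theta^2-u^2\le z^2\big).$$
The right-hand side is continuous and nonincreasing in $\theta$, so the bound covers all $\|m\|\ge\theta\sigma$.

An arbitrary $X$ is an $L^2$ limit of elements of the above form, obtained by truncating and perturbing its Karhunen–Loève expansion. The quantiles converge, and $\|X+m\|^2$ has no atoms, so the bound passes to the limit. The rank-one pair in the theorem attains it. This proves (1).

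**The minimiser.** Put $k=z^2-\theta^2$. Where $k+u^2>0$, write $\varrho=\sqrt{k+u^2}$ and $y=u\varrho$. There $F(u)=\mathbb P(|Z+u|\le\varrho)$, and elsewhere $F=0$.

For $u>0$, differentiation shows that $F'(u)$ has the sign of $u/\varrho-\tanh y$. Since $k=y(\varrho/u-u/\varrho)$, this is the sign of
$$y(\coth y-\tanh y)-k=\frac{2y}{\sinh2y}-k.$$
The variable $y$ increases with $u$, and $2y/\sinh2y$ decreases from $1$ to $0$. So $F'$ changes sign at most once, from positive to negative.

The maximum of $F$ is therefore at $u=\theta$ if $\theta/z\ge\tanh(\theta z)$, and at $u=0$ if $k\ge1$. Otherwise it is at the zero of $F'$, where $u^2=y\tanh y$. ∎

### 6.3. Proof of Theorem 3

For $y>0$ we have
$$y\tanh y<2\log\cosh y. \tag{12}$$
Indeed, both sides vanish at zero, and the right side minus the left has derivative $\tanh y-y/\cosh^2y>0$.

Put $y=\theta z_*$, so that $\theta^2=2\log\cosh y$. Then (12) reads $z_*\tanh(\theta z_*)<\theta$. By Theorem 2, $\Delta_H(\alpha_*,\theta)=\Delta_*$.

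Now take $X=Ze$ with $\|e\|=1$, and the changes $m=\pm\theta e$. For any test $\Phi$, the average of the two drifts is
$$\int\Phi(xe)\big(e^{-\theta^2/2}\cosh(\theta x)-1\big)\varphi(x)\,dx.$$
The bracket is positive exactly for $|x|>z_*$. So the integral is at most $\Delta_*$, with equality only if $\Phi(xe)=\mathbf 1\{|x|>z_*\}$ almost everywhere. This proves (a) and (b).

For (c), note that $y$ increases with $\theta$ and that $z_*^2=y^2/(2\log\cosh y)$. By (12), this ratio is strictly increasing in $y$. It tends to $1$ as $y\to0$. ∎

### 6.4. Proof of Corollary 1

The $\Phi_i$ are independent. Kolmogorov's inequality therefore gives, uniformly over all models,
$$\max_{t\le2T_0}|M_t-\mathbb EM_t|=O_{\mathbb P}(\sqrt{T_0})=o_{\mathbb P}(\Gamma_{T_0}). \tag{13}$$

Suppose that $\Delta_E(\alpha,\theta)\ge(L+o(1))\theta^k$ as $\theta\to0$, with $L>0$. For $n\to\infty$ with $n=o(T_0)$, we have $\Gamma_{T_0+n}\sim\ell\eta T_0$ and
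$$\mathbb EM_{T_0+n}\ge\frac{L+o(1)}{k\gamma+1}\,T_0\Big(\frac n{T_0}\Big)^{k\gamma+1}.$$
With (13), this yields
$$d(T_0)\le(1+o(1))\,T_0\Big(\frac{(k\gamma+1)\ell\eta}{L}\Big)^{1/(k\gamma+1)}. \tag{14}$$

Conversely, suppose that one fixed noise law admits changes of norm $\theta\sigma$ whose drift is at most $(L'+o(1))\theta^k$. Use these changes with $\theta=((i-T_0)/T_0)^\gamma$. The same calculation and (13) give the reverse of (14), with $L'$ in place of $L$.

(a) Theorem 2 and (2) allow $k=2$ and $L=L'=\kappa(\alpha)$. For $\alpha\ge\alpha_0$, the function $\kappa=z\varphi(z)$ is strictly decreasing in $\alpha$, so $\ell/\kappa$ is strictly increasing. For $\alpha\le\alpha_0$,
$$\frac{\ell(\alpha)}{\kappa(\alpha)}=\frac{\ell(\alpha)}\alpha\cdot2\int_0^\infty e^{-s-s^2/(2z^2)}\,ds,$$
which is strictly decreasing in $\alpha$. Hence $\alpha_0$ is the unique minimiser.

(b) Theorem 1 gives (14) with $k=\max\{p,2\}$. For the converse, take $X=Ze$, where $e$ has unit norm and is supported in $[0,1/2]$. The change $\theta e$ has drift $O(\theta^2)$. A change of norm $\theta$ supported in $(1/2,1]$ gives $\|X+m\|^p=|Z|^p+\theta^p$, and so has drift $O(\theta^p)$.

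(c) In the examples (3), the drift is zero up to time $T_0+\min\{1,z^{1/\gamma}\}T_0$. By (13), the probability that $\widehat T$ occurs by then tends to zero. ∎
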